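# A Short Proof of a Corrected Risk Bound for Linear Wavelet Estimators of Density Derivatives in Continuous Time, with a Counterexample under Ergodicity

Claude

*Autonomous unpublished manuscript*

**Abstract:** Didi and Bouzebda (2025) state a polynomial rate for the integrated mean square error (IMSE) of the linear wavelet estimator of a density derivative, for stationary ergodic processes whose averaged conditional densities converge. We show that this statement is false: for any prescribed rate, a Gaussian process satisfying all their hypotheses has a larger IMSE at all sufficiently fine resolution levels. We then give a short proof of a corrected theorem. For stationary processes with conditional densities and sufficient Besov smoothness, we obtain a necessary and sufficient condition for the usual independent-data rate on compact sets. The condition holds when the averaged conditional densities converge at an explicit speed. In dimension one, with Besov index $p\ge2$, the rate is the one originally announced.

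**Keywords:** density derivatives; wavelet estimators; ergodicity; conditional densities; long memory

**MSC:** 62G07; 62G20; 60G10; 60G15

## 1. Introduction

Derivatives of a density describe its modes and its local shape, and wavelet projections provide a convenient way to estimate them. For independent data, linear wavelet estimators were studied in [1,2] for the density and in [3] for its derivatives. Projection estimators for mixing processes in continuous time were treated in [4].

Didi and Bouzebda [5] proposed to replace mixing by ergodicity. Their main result, Theorem 1 of [5], concerns a density $f\in B_{s,p,q}(\mathbb R^d)$ with $s>1/p$. Under conditions (C.1) and (C.3), recalled below, it asserts that the linear estimator satisfies

$$\mathbb E\big\|\widehat{(\partial^\beta f)}_T-\partial^\beta f\big\|_2^2=O\big(T^{-2(s-|\beta|)/(2s+1)}\big).\tag{1}$$

The level used in their proof is $2^m\asymp T^{1/(2s+1)}$.

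**The assertion (1) is false under these hypotheses, so no proof of it at its stated strength exists.** It fails already for $d=1$, $\beta=0$, $s=1$ and $p=q=2$. In fact the hypotheses of [5] imply no rate at all (Theorem 2).

What we prove instead is Theorem 1 below. For $d=1$, $p\ge2$ and $|\beta|<s<r$, where $r$ is the regularity of the wavelet, it gives a necessary and sufficient condition for the rate (1) on compact sets. A quantitative form of (C.1) is sufficient. The theorem also covers $d\ge2$ and $p<2$, with a corrected exponent and sufficient smoothness. Its proof consists of one second-moment estimate and the triangle inequality. It needs no time blocks, no Burkholder–Rosenthal inequality, no Taylor expansion and no lemma from [5].

The underlying ideas are not new. Centering each observation at its conditional expectation is the starting point of [5], and was used for kernel estimators by Wu and Mielniczuk [6]. Summing the variances of the coefficients by means of compact support is classical [1,2]. The absence of a rate in the ergodic theorem is shown in [7]. Closest to our counterexample, Hall and Hart [8] showed for linear processes that the variance of the sample mean limits the accuracy of kernel estimators; see [9] for Gaussian data. Our contribution is to run these arguments directly in continuous time, to verify the hypotheses of [5] for the counterexample, and to obtain its lower bound at all fine levels simultaneously.

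Section 2 recalls the estimator and the facts we need on Besov spaces. Section 3 contains the assumptions and results, which are discussed in Section 4. Section 5 concludes, and the proofs are collected in Section 6.

### Notation

Constants $C,c>0$ may change from line to line and never depend on $T$ or $m$. We write $u\asymp v$ when $cv\le u\le Cv$. For a random function $Z$ and a Borel set $D\subset\mathbb R^d$, we put
$$\|Z\|_D=\Big(\mathbb E\int_D Z(x)^2\,dx\Big)^{1/2}.$$

## 2. Mathematical Background

### 2.1. Linear Wavelet Estimator

Let $\phi\in C^r$, $r\ge1$, be the real orthonormal scaling function of a multiresolution analysis $(V_m)$ of $L^2(\mathbb R^d)$, supported in $[-L,L]^d$. Fix a multi-index $\beta$ with $|\beta|\le r$. For $m\ge0$ and $k\in\mathbb Z^d$, set
$$\phi_{m,k}(x)=2^{md/2}\phi(2^mx-k),\qquad \eta_{m,k}=(-1)^{|\beta|}\partial^\beta\phi_{m,k}.$$
Both functions are supported in the cube $I_{m,k}=2^{-m}(k+[-L,L]^d)$. At each level, a point lies in at most $N=(2L+1)^d$ of these cubes.

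For locally integrable $w$, define the locally finite sums
$$P_mw=\sum_k\Big(\int\phi_{m,k}\,w\Big)\phi_{m,k},\qquad Q_mw=\sum_k\Big(\int\eta_{m,k}\,w\Big)\phi_{m,k}.$$
Integration by parts gives $Q_mw=P_m\partial^\beta w$ whenever $\partial^\beta w$ is locally integrable.

Let $(X_t)_{t\ge0}$ be a measurable, strictly stationary process in $\mathbb R^d$ with marginal density $f$, and write $g=\partial^\beta f$. The estimator of [5] is
$$\widehat g_{T,m}=\sum_k\widehat a_{m,k}\,\phi_{m,k},\qquad \widehat a_{m,k}=\frac1T\int_0^T\eta_{m,k}(X_t)\,dt.$$
The coefficient $\widehat a_{m,k}$ has mean $a_{m,k}=\int\phi_{m,k}\,g$.

### 2.2. Besov Spaces

We use three textbook facts, valid for $1\le p,q\le\infty$; see [10, Chapter 2] and [11, Sections 2.3.8 and 2.7.1].

**(B.1)** If $0<\sigma<r$, then $\|w-P_mw\|_{L^p}\le C2^{-m\sigma}\|w\|_{B_{\sigma,p,q}}$.

**(B.2)** If $p\le2$, then $B_{\sigma,p,q}$ embeds continuously in $B_{\sigma-d(1/p-1/2),2,q}$.

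**(B.3)** The operator $\partial^\beta$ is bounded from $B_{s,p,q}$ to $B_{s-|\beta|,p,q}$.

Put $s'=s-d(1/p-1/2)_+$. Suppose that $s'>|\beta|$ and $s-|\beta|<r$. Then, for compact $D$,
$$\|w-P_mw\|_{L^2(D)}\le C2^{-m(s'-|\beta|)}\|w\|_{B_{s-|\beta|,p,q}}.\tag{2}$$
For $p>2$ this follows from (B.1) and Hölder's inequality. For $p\le2$ it follows from (B.2) and (B.1), and $D=\mathbb R^d$ is also allowed.

## 3. Assumptions and Main Results

Fix $\delta>0$ and let $\mathcal F_{t-\delta}=\sigma(X_u:0\le u<t-\delta)$, which is trivial for $t\le\delta$. As in [5], we assume throughout that $X_t$ has a jointly measurable conditional density $f_t$ given $\mathcal F_{t-\delta}$. We write
$$\bar f_T=\frac1T\int_0^Tf_t\,dt.$$

Besides ergodicity, the hypotheses of [5] are the following.

**(C.1)** For each $x$, $\bar f_T(x)\to f(x)$ almost surely and in $L^2$.

**(C.2)** $\sup_x|\bar f_T(x)-f(x)|\to0$ almost surely and in $L^2$.

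**(C.3)** $\partial^\beta f\in B_{s,p,q}$, with $0<s<r$.

**(C.4)** The derivatives $\partial^\beta$ of the conditional densities belong to $B_{s,p,q}$.

Our smoothness assumption is:

**(A)** $s'>|\beta|$, $s-|\beta|<r$ and $g\in B_{s-|\beta|,p,q}$.

The membership in (A) follows from (C.3). By (B.3), it also follows from $f\in B_{s,p,q}$. We set
$$\kappa_T=T^{-2(s'-|\beta|)/(2s'+d)},$$
which is the rate in (1) when $d=1$ and $p\ge2$.

**Theorem 1.** *Assume (A). Let $D$ be compact; if $p\le2$, one may also take $D=\mathbb R^d$. For all $T>0$ and $m\ge0$,*
$$\Big|\,\|\widehat g_{T,m}-g\|_D-\|Q_m(\bar f_T-f)\|_D\Big|\le C\Big(\frac{2^{m(d/2+|\beta|)}}{\sqrt T}+2^{-m(s'-|\beta|)}\Big).\tag{3}$$
*Consequently, if $2^m\asymp T^{1/(2s'+d)}$, then*
$$\|\widehat g_{T,m}-g\|_D^2=O(\kappa_T)\quad\Longleftrightarrow\quad\|Q_m(\bar f_T-f)\|_D^2=O(\kappa_T).\tag{4}$$
*Both sides of (4) hold under the following condition:*

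**(C.1′)** *For some open set $U\supset D$, $\ \|\bar f_T-f\|_U^2=O\big(T^{-2s'/(2s'+d)}\big)$.*

Under a uniform version of (C.4), the criterion no longer involves the wavelet, and ergodicity gives consistency.

**Corollary 1.** *Assume (A), let $D$ be compact, and suppose that $\sup_t\mathbb E\|\partial^\beta f_t\|_{B_{s-|\beta|,p,q}}^2<\infty$. Then (3) and (4) hold with $\partial^\beta\bar f_T-g$ in place of $Q_m(\bar f_T-f)$. If, moreover, the process is ergodic, then $\|\widehat g_{T,m}-g\|_D\to0$ whenever $m\to\infty$ and $2^{m(d+2|\beta|)}/T\to0$.*

The next result shows that no rate can be attached to this consistency statement.

**Theorem 2.** *Let $d\ge1$, and let $\varepsilon_T>0$ tend to $0$ as $T\to\infty$. There is a stationary ergodic Gaussian process in $\mathbb R^d$, with continuous paths and standard normal marginal density, which has the following properties.*

*(i) For every $\delta>0$, conditions (C.1) and (C.2) hold. All derivatives of $f$ and $f_t$ belong to every $B_{s,p,q}$, with norms bounded by constants independent of $t$ and of the sample path. In particular, (C.3) and (C.4) hold.*

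*(ii) For every $|\beta|\le r$ and every Borel set $D$ with nonempty interior, there is a level $j$ such that*
$$\frac1{\varepsilon_T}\,\mathbb E\inf_{m\ge j}\int_D(\widehat g_{T,m}-g)^2\,dx\longrightarrow\infty.$$

Taking $\varepsilon_T=1/\log(e+T)$ disproves (1) for every $s>|\beta|$ and every choice of levels $m(T)\to\infty$. The same process also rules out polynomial rates at a point.

**Proposition 1.** *Consider the process constructed for Theorem 2 with $\varepsilon_T=1/\log(e+T)$. Let $2^m\asymp T^a$ with $0<a<1/(d+2|\beta|)$, and let $x$ satisfy $\partial_1g(x)\ne0$. For every $b>0$, neither $T^b\big(\widehat g_{T,m}(x)-g(x)\big)$ nor $T^b\big(\widehat g_{T,m}(x)-\mathbb E\widehat g_{T,m}(x)\big)$ is bounded in probability as $T\to\infty$.*

## 4. Comments on Hypotheses

**Remark 1** (The gap in [5]). Equation (28) of [5] bounds the contribution of $\bar f_T-f$ by $o(1)$. That term is then absorbed into $O(2^{2m|\beta|}/T)$, which is not justified. It is the term that appears in (4). In addition, Equation (36) of [5] omits the approximation error, and Equation (37) counts $2^m$ coefficients rather than $2^{md}$.

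**Remark 2** (Checking (C.1′)). Since $\mathbb Ef_t=f$, we have $\|\bar f_T-f\|_U^2=O(1/T)$, and hence (C.1′), as soon as
$$\sup_t\int_0^\infty\!\!\int_U\big|\operatorname{Cov}(f_t(x),f_u(x))\big|\,dx\,du<\infty.$$
Mixing is not required. Let $(Y_i)$ be independent with density $f$, let $V$ be independent of them and uniform on $[0,1)$, and put $X_t=Y_{\lfloor t/\delta+V\rfloor}$. This process is stationary and ergodic, being generated by a suspension of a Bernoulli shift. It is not mixing, because its jump times reveal $V$. Yet $f_t=f$ for all $t$.

**Remark 3** (The exponent). The dimension must enter the bound even when $\bar f_T=f$. Take the process of Remark 2 with $f$ standard normal, and let $D$ contain a cube.

Given $V$, the coefficient $\widehat a_{m,k}$ is a weighted mean of at most $T/\delta+2$ independent copies of $\eta_{m,k}(Y_0)$. For large $m$, at least $c2^{md}$ of the $I_{m,k}$ lie in the cube. For these indices, $\mathbb E\eta_{m,k}(Y_0)^2\ge c2^{2m|\beta|}$, while $a_{m,k}^2\le C2^{-md}$. Bessel's inequality therefore gives, for large $m$ and $T$,
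$$\|\widehat g_{T,m}-g\|_D^2\ge c\,2^{m(d+2|\beta|)}/T.$$
At the level used in [5], this exceeds the rate (1) by the factor $T^{(d-1)/(2s+1)}$. The replacement of $s$ by $s'$ for $p<2$ is the loss known for linear estimators with independent data [2].

**Remark 4** (The other theorems of [5]). Let $h=2^{-m}\asymp T^{-a}$, with $a$ slightly below $1/(d+2|\beta|)$. The bandwidth conditions of Theorems 2 and 3 of [5] then hold, and $\sqrt{Th^{d+2|\beta|}}$ grows like a positive power of $T$. Proposition 1 thus contradicts the central limit theorem stated there as Theorem 3.

It also contradicts the uniform bound of their Theorem 2 with the remainder $O(h^{1/2})$ derived in their Equation (46). The printed statement has $O(h^{-1/2})$ instead. That version gives no convergence, and we make no claim about it.

## 5. Concluding Remarks

Under (A), the $L^2$ risk of the linear estimator equals the size of the projected error of $\bar f_T$, up to the usual variance and approximation terms. Ergodicity and uniformly smooth conditional densities make this error tend to zero on compact sets, but arbitrarily slowly. Any rate therefore requires a quantitative assumption, and (4) identifies the weakest one for the rate $\kappa_T$ at the stated level. We have not established corrected versions of the uniform bound or of the central limit theorem.

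## 6. Proofs

For a bounded measurable function $h$, put
$$M_T(h)=\frac1T\int_0^Th(X_t)\,dt-\int h\,\bar f_T.$$

**Lemma 1.** $\ \mathbb E\,M_T(h)^2\le\dfrac{2\delta}{T}\,\mathbb E\,h(X_0)^2.$

**Proof of Lemma 1.** We have $M_T(h)=T^{-1}\int_0^T\Delta_t\,dt$, where $\Delta_t=h(X_t)-\mathbb E[h(X_t)\mid\mathcal F_{t-\delta}]$. If $u<t-\delta$, then $\Delta_u$ is $\mathcal F_{t-\delta}$-measurable, so $\mathbb E\Delta_t\Delta_u=0$. The set of $(t,u)\in[0,T]^2$ with $|t-u|\le\delta$ has area at most $2\delta T$. On this set, $|\mathbb E\Delta_t\Delta_u|\le\mathbb Eh(X_0)^2$ by the Cauchy–Schwarz inequality. □

**Proof of Theorem 1.** Since $Q_mf=P_mg$,
$$\widehat g_{T,m}-g=\sum_kM_T(\eta_{m,k})\,\phi_{m,k}+Q_m(\bar f_T-f)+(P_mg-g).$$
By orthonormality and Lemma 1, the first term has squared norm at most
$$\frac{2\delta}T\,\mathbb E\sum_k\eta_{m,k}(X_0)^2\le\frac{2\delta}T\,N\|\partial^\beta\phi\|_\infty^2\,2^{m(d+2|\beta|)}.$$
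The last term is bounded by (2), and the triangle inequality gives (3). When $2^m\asymp T^{1/(2s'+d)}$, the right side of (3) is $O(\sqrt{\kappa_T})$, which proves (4).

For large $m$, every cube $I_{m,k}$ meeting $D$ lies in $U$. Hence, by the Cauchy–Schwarz inequality,
$$\int_D(Q_mw)^2\le\sum_{k:\,I_{m,k}\cap D\ne\emptyset}\|\eta_{m,k}\|_2^2\int_{I_{m,k}}w^2\le N\|\partial^\beta\phi\|_2^2\,2^{2m|\beta|}\int_Uw^2.$$
Take $w=\bar f_T-f$. Under (C.1′), the expectation of the right side is $O(\kappa_T)$. □

**Proof of Corollary 1.** Apply (2) to $w=\partial^\beta f_t-g$ and average over $t$. Minkowski's inequality gives
$$\big\|Q_m(\bar f_T-f)-(\partial^\beta\bar f_T-g)\big\|_D\le C2^{-m(s'-|\beta|)},$$
which proves the first assertion.

Now fix a level $j$. Only finitely many $\phi_{j,k}$ are nonzero on $D$, so the mean ergodic theorem gives $\|\widehat g_{T,j}-P_jg\|_D\to0$. By (2) and the modified form of (3) at level $j$,
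$$\limsup_{T\to\infty}\|\partial^\beta\bar f_T-g\|_D\le C2^{-j(s'-|\beta|)}.$$
Letting $j\to\infty$ shows that this limit is zero. The modified form of (3) at level $m$ completes the proof. □

**Proof of Theorem 2.** *Construction.* Choose $1\le T_1<T_2<\cdots\to\infty$ such that $\varepsilon_T\le4^{-i}$ for $T\ge T_i$. Define
$$\rho(t)=\tfrac12e^{-|t|}+\sum_{i\ge1}2^{-i-1}e^{-|t|/T_{i+1}}.$$
This covariance function decreases from $1$ to $0$ on $[0,\infty)$. For $T_i\le T<T_{i+1}$ we have $\rho(T)\ge2^{-i-1}/e$, so
$$\rho(T)/\varepsilon_T\to\infty.\tag{5}$$

Let $\xi=O+W$, where $O$ and $W$ are independent centered stationary Gaussian processes. Here $O$ is the Ornstein–Uhlenbeck process with covariance $\frac12e^{-|t|}$, and $W$ carries the rest of $\rho$. Let the coordinates of $X$ be $d$ independent copies of $\xi$.

Since $1-\rho(t)\le|t|$, Kolmogorov's criterion gives a version with continuous paths. A stationary Gaussian process whose covariance tends to zero is mixing in the sense of ergodic theory [12]. Finite products of mixing flows are mixing, so $X$ is ergodic.

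*Proof of (i).* The variable $O_t-e^{-\delta}O_{t-\delta}$ has variance $\tau=(1-e^{-2\delta})/2$ and is independent of $W$ and of $(O_u)_{u\le t-\delta}$. Hence the conditional variance of $\xi_t$, given any part of the past up to time $t-\delta$, lies in $[\tau,1]$.

Thus $f_t$ is a normal density with covariance $\tau_tI$, where $\tau\le\tau_t\le1$. Its parameters are left-continuous in $t$ in mean square, so a jointly measurable version exists. Besov norms are translation invariant, and the centered normal densities with variances in $[\tau,1]$ form a bounded set of Schwartz functions. This proves the assertions on smoothness.

Let $h$ be bounded. By Lemma 1, $\sum_n\mathbb EM_{n^2}(h)^2<\infty$, so $M_{n^2}(h)\to0$ almost surely. The map $T\mapsto TM_T(h)$ is $2\|h\|_\infty$-Lipschitz, and therefore $M_T(h)\to0$ almost surely. Birkhoff's theorem now gives $\int h\bar f_T\to\int hf$ almost surely.

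Apply this to $\cos(z\cdot x)$ and $\sin(z\cdot x)$, and use Fubini's theorem. Almost surely, the Fourier transform of $\bar f_T$ converges to that of $f$ for almost every $z$. These transforms are dominated by $e^{-\tau|z|^2/2}$. Fourier inversion and dominated convergence give $\sup_x|\bar f_T-f|\to0$ almost surely. This supremum is at most $(2\pi\tau)^{-d/2}$, so it also converges in $L^2(\mathbb P)$. This proves (C.1) and (C.2).

*Proof of (ii).* Let $S_T=T^{-1}\int_0^TX_u^{(1)}\,du$ be the time average of the first coordinate. It is centered, and
$$v_T:=\mathbb ES_T^2=\frac1{T^2}\int_0^T\!\!\int_0^T\rho(t-u)\,dt\,du\ge\rho(T).$$
Let $K\in C^r$ have compact support, and put $h=(-1)^{|\beta|}\partial^\beta K$. We have $\mathbb E[X_u^{(1)}\mid X_t]=\rho(t-u)X_t^{(1)}$ and $x_1f=-\partial_1f$. Hence
$$\mathbb E\Big[S_T\cdot\frac1T\int_0^Th(X_t)\,dt\Big]=-v_T\int h\,\partial_1f=-v_T\int K\,\partial_1g.\tag{6}$$

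The function $\partial_1g$ is a nonzero polynomial times $f$, so it is nonzero at some interior point $x$ of $D$. By (B.1) with $p=\infty$, $P_j\partial_1g(x)\to\partial_1g(x)$. We can therefore fix $j$ and $k$ such that $I_{j,k}\subset D$ and $\theta:=\int\phi_{j,k}\,\partial_1g\ne0$. Equation (6) with $K=\phi_{j,k}$ and the Cauchy–Schwarz inequality give
$$\mathbb E(\widehat a_{j,k}-a_{j,k})^2\ge\theta^2v_T\ge\theta^2\rho(T).$$

For $m\ge j$, the inclusion $V_j\subset V_m$ gives a finite expansion $\phi_{j,k}=\sum_lc_l\phi_{m,l}$. Differentiating it shows that
$$\int\widehat g_{T,m}\,\phi_{j,k}=\sum_lc_l\,\widehat a_{m,l}=\widehat a_{j,k}.$$
Since $\phi_{j,k}$ has norm one and is supported in $D$,
$$\int_D(\widehat g_{T,m}-g)^2\ge(\widehat a_{j,k}-a_{j,k})^2\qquad\text{for all }m\ge j.$$
Take the infimum over $m$, then the expectation, and apply (5). □

**Proof of Proposition 1.** Put $K=\sum_k\phi_{m,k}(x)\phi_{m,k}$ and $h=(-1)^{|\beta|}\partial^\beta K$, so that $\widehat g_{T,m}(x)=T^{-1}\int_0^Th(X_t)\,dt$. The sum has at most $N$ nonzero terms. Hence
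$$\|K\|_{L^1}\le C,\qquad \mathbb Eh(X_0)^2\le C2^{m(d+2|\beta|)}.$$
The pair $(X_0,X_1)$ has a nondegenerate normal density. Integrating by parts in both variables gives $|\mathbb E\,h(X_0)h(X_1)|\le C\|K\|_{L^1}^2\le C$.

By Mehler's formula, $\operatorname{Cov}(h(X_0),h(X_t))=\sum_{n\ge1}b_n\rho(t)^n$, where $b_n\ge0$ is the squared norm of the Hermite component of $h$ of degree $n$. For $|t|\ge1$, it follows that
$$\operatorname{Cov}(h(X_0),h(X_t))\le\frac{\rho(t)}{\rho(1)}\operatorname{Cov}(h(X_0),h(X_1))\le C\rho(t).$$
Treating lags below and above $1$ separately, we obtain
$$\operatorname{Var}\widehat g_{T,m}(x)\le C2^{m(d+2|\beta|)}/T+Cv_T.$$
By (B.1) with $p=\infty$ and $\sigma=1/2$, the bias $P_mg(x)-g(x)$ is $O(2^{-m/2})$. By (5), $v_T\ge1/\log(e+T)$ for large $T$.

Let $Z_T$ be $\widehat g_{T,m}(x)$ minus either of the two centerings, divided by $\sqrt{v_T}$. The preceding estimates show that $Z_T$ is bounded in $L^2$ as $T\to\infty$. The variable $G_T=S_T/\sqrt{v_T}$ is standard normal, so the products $Z_TG_T$ are uniformly integrable. By (6),
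$$\mathbb E[Z_TG_T]=-P_m\partial_1g(x)\longrightarrow-\partial_1g(x)\ne0.$$
Thus $Z_T$ does not tend to zero in probability. Since $T^b\sqrt{v_T}\to\infty$, the variables $T^b\sqrt{v_T}\,Z_T$ are not bounded in probability. □
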